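\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\MI}{\operatorname{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Shadow Tomography with Quantum Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadow tomography estimates the probability that a test accepts an unknown
state $\rho$, for every value of a classical key. We ask what happens when the
key is itself a quantum state. That is, given a two-outcome measurement $V$ on
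an $M$-dimensional key and a $D$-dimensional sample, how many copies of $\rho$
must we measure to know $\Tr(V(\varphi\otimes\rho))$ to within $\varepsilon$
for \emph{every} state $\varphi$?

For the swap test $\Omega(M)$ copies are needed, which is exponential in the
length of the key. We show that $O(\nu\varepsilon^{-2}\log^{2}M)$ copies always
suffice, regardless of $D$, where $\nu$ is a matrix variance of $V$. We have
$\nu\leq1/4$ whenever both outcomes of the test have positive partial
transpose, and so whenever it can be performed by local operations and any
number of rounds of classical communication. For such tests, the best known
dimension-independent bound for classical keys therefore extends to all quantum
keys. Conversely, every test requires $\Omega(\nu/\varepsilon^{2})$ copies once
$\varepsilon$ is small enough.

As applications, we extend Aaronson's tradeoff theorem for quantum money to
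classically verified bills and a quantum key unentangled with them, and we show
that classical interaction saves at most polynomially many copies for
laboratories holding unentangled states. Our results concern copy complexity
only: the measurements come from the minimax theorem.
\end{abstract}

\section{Introduction}

A quantum state is often judged against something else. A bank checks a bill
against its secret key; a program is run on an input; a message from Alice is
tested against whatever Bob happens to hold. In each case there is one fixed
test with two arguments. We'll call the state being judged the \emph{sample},
and the other argument the \emph{key}.

Aaronson's shadow tomography theorem \cite{aar} says that, when the key is an
$m$-bit string, the exponential number of possible keys hardly matters. By
measuring polynomially many copies of the sample, one can learn its acceptance
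probability under all $2^{m}$ keys. This is why a bank with a short key cannot
issue unconditionally secure quantum money: a counterfeiter learns how a bill
behaves under every key, and then manufactures states that behave the same way.

But why should the key be classical? A bank could store qubits, and a program
could take qubits as input. Here two intuitions conflict. On the one hand, it
takes doubly exponentially many $m$-qubit states to approximate them all, so a
bound that is logarithmic in the number of keys becomes useless. On the other
hand, shadow tomography is itself one of many results showing that $m$ qubits
behave more like $m$ bits than like $2^{m}$ bits. So we ask: \emph{when can
$m^{O(1)}$ copies of a state reveal how it behaves under every $m$-qubit key?}
As far as we know, this question has not been considered before.

\subsection{Our Result}\label{result}

Let $A$ be a key register of dimension $M\geq2$, and let $B$ be a sample
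register of dimension $D$. A \emph{test} is an operator $0\preceq V\preceq I$
on $AB$. Define the \emph{shadow} of a state $\rho$ on $B$ to be the
$M\times M$ Hermitian matrix
\[
X(\rho):=\Tr_{B}\bigl(V(I\otimes\rho)\bigr).
\]
With key $\varphi$, the test accepts $\rho$ with probability
$\Tr(\varphi X(\rho))$. Knowing all these probabilities approximately is the
same as knowing $X(\rho)$ approximately in the operator norm $\|\cdot\|$.

\begin{problem}[Shadow Tomography with Quantum Keys]\label{prob}
Let $V$ be a known test. By measuring $k$ copies of an unknown state $\rho$,
output a Hermitian matrix $Y$ that satisfies $\|Y-X(\rho)\|\leq\varepsilon$
with probability at least $1-\delta$.
\end{problem}

Two examples mark the extremes. If $V=\sum_{i}\ket{i}\bra{i}\otimes E_{i}$,
then $X(\rho)$ is diagonal with entries $\Tr(E_{i}\rho)$, and we have ordinary
shadow tomography. If $V=(I+\mathrm{SWAP})/2$ is the swap test, then
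$X(\rho)=(I+\rho)/2$. Now we are being asked to learn $\rho$ itself, which takes
$\Omega(M)$ copies. So the answer has to depend on the test, and the issue is
what feature of the test it depends on.

It turns out to depend on a variance. Omitting identity factors, write
$V_{\rho}:=V-X(\rho)$, and define
\begin{equation}\label{nudef}
R(\rho):=\tfrac12\Tr_{B}\bigl(V_{\rho}^{2}\rho\bigr)
+\tfrac12\Tr_{B}\bigl(V_{\rho}\,\rho\,V_{\rho}\bigr),
\qquad
\nu=\nu(V):=\max_{\rho}\|R(\rho)\|.
\end{equation}
If either register is classical, the two terms of $R(\rho)$ are equal. In
general they differ, since the partial trace isn't cyclic. The first is always
bounded. The second measures how strongly $V$ can imprint the sample onto a
maximally mixed key, and for the swap test it has order $M$.

Let $V^{\Gamma}$ be the partial transpose of $V$ on $B$, and call a test
\emph{PPT} if $0\preceq V^{\Gamma}\preceq I$. Any test that the holders of $A$
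and $B$ can perform by local operations and classical communication (LOCC) is
PPT, however many rounds they use.

\begin{theorem}[Quantum-Key Shadow Tomography]\label{main}
For every test $V$, every $\varepsilon>0$ and every $\delta\in(0,1/2]$,
Problem~\ref{prob} can be solved with
\[
k=O\left(\frac{\nu(V)}{\varepsilon^{2}}\cdot\log M\cdot\log\frac{M}{\delta}\right)
\]
copies of $\rho$. Moreover $\nu(V)\leq\frac12(1+\|V^{\Gamma}\|^{2})$, and
$\nu(V)\leq\frac14$ if $V$ is PPT.
\end{theorem}

The variance also gives a lower bound, for each individual test.

\begin{theorem}\label{lower}
There is a constant $c>0$ such that, for every test $V$ and every
$0<\varepsilon\leq c\,\nu(V)/M^{3/2}$, solving Problem~\ref{prob} with
$\delta=1/3$ requires at least $\nu(V)/(5000\varepsilon^{2})$ copies.
\end{theorem}

To put the two theorems together, let $K(V)$ be the least number such that
$K(V)/\varepsilon^{2}$ copies suffice for every $\varepsilon$, with
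$\delta=1/3$. Then for every test,
\[
\Omega(\nu(V))\leq K(V)\leq O(\nu(V)\log^{2}M).
\]
Theorem~\ref{lower} needs small $\varepsilon$. For constant $\varepsilon$,
we'll show by example that the quadratic dependence on $\|V^{\Gamma}\|$ is
necessary (Proposition~\ref{examples}). Also, for PPT tests at most one
logarithm can be removed from Theorem~\ref{main}, since classical keys already
require $\Omega(\varepsilon^{-2}\log M)$ copies when $D\geq\log_{2}M$
\cite{aar}.

Why doesn't Theorem~\ref{main} follow from ordinary shadow tomography? We could
apply that to a net of keys, but the net has $2^{\Theta(M)}$ elements. Or we
could apply it to the $M^{2}$ entries of $X(\rho)$, but entrywise errors of
$\varepsilon/M$ can add up to $\varepsilon$ in operator norm. Either way we pay
$M^{\Omega(1)}$ copies. Indeed, any argument that uses only
$0\preceq V\preceq I$ has to pay this much, as it would apply to the swap test.

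\subsection{Techniques}

Our outline comes from the recent dimension-independent algorithms for classical
keys, by Jeronimo, Huang, and Liu \cite{jhl} and by Grewal, Pelecanos,
Spilecki, Tang, and Wright \cite{gpstw}. By the minimax theorem, we may assume
that the sample is drawn from a known ensemble. A variant of the pretty good
measurement then produces an estimate with small \emph{bias}. Repetition and
successive refinement turn small bias into small error.

The difficulty is to bound the bias against a quantum key that depends on the
sample. Such a key has at most $\ln M$ mutual information with the copies. So
after some $j<n$ copies, which form a register $E$, the next copy $B$ satisfies
$\MI(A;B|E)\leq(\ln M)/n$. By the theorem of Fawzi and Renner \cite{fr}, some
\emph{channel} acting on $E$ can then produce a good substitute for $B$. But we
need a \emph{measurement} to do so, and in general none can. For example, if
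key and sample are the same random pure state, then a few copies let us pass
the swap test, while no classical record of those copies does much better than
guessing.

Our main step, Lemma~\ref{entropy}, shows that a measurement does work against
tests of bounded variance. We write $\MI(A;B|E)$ as an integral of squared
distances in a family of inner product spaces. We then find vectors whose inner
products with these differences integrate to exactly half the bias. Each inner
product has two terms, and the two orderings in (\ref{nudef}) are just what is
needed to control them. The rest is Cauchy--Schwarz.

\subsection{Comparison with Related Work}

For classical keys, Aaronson's bound \cite{aar} was
$\widetilde{O}(\varepsilon^{-4}\log^{4}M\log D)$. It was improved by
B\u{a}descu and O'Donnell \cite{bo}, and then to
$O(\varepsilon^{-3}\log M\sqrt{\log D})$ by Chen, O'Donnell, Pelecanos, and
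Wright \cite{copw}. The best dimension-independent bound in the literature is
$O(\varepsilon^{-2}\log M\log(M/\delta))$ \cite{jhl,gpstw}. That bound is the
block-diagonal case of Theorem~\ref{main}, and we don't improve it in that
case. For quantum keys, applying it to a net gives $O(M^{2}/\varepsilon^{2})$
copies. For PPT tests, Theorem~\ref{main} is exponentially better.

If instead the \emph{sample} is classical, then Problem~\ref{prob} asks for the
mean of a bounded random matrix. The matrix Chernoff bound of Ahlswede and
Winter \cite{aw} solves this with $O(\varepsilon^{-2}\log M)$ samples.
Theorem~\ref{main} can be read as a version of that bound for quantum samples,
at the price of one more logarithm.

Quantum keys do appear in the de-Merlinization theorem of Aaronson
\cite{merlin}, whose proof was corrected by Harrow, Lin, and Montanaro
\cite{hlm}. In our language, it distinguishes $\|X(\rho)\|\geq2/3$ from
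$\|X(\rho)\|\leq1/3$ using $\operatorname{polylog}M$ copies, for every test.
With classical keys, binary search turns such a decision procedure into a
search procedure, which is how \cite{aar} proceeds. The swap test shows that
with quantum keys there can be no such reduction in general.

Brand\~{a}o, Christandl, and Yard \cite{bcy} used conditional mutual
information to bound the distance to separable states, as seen by one-way LOCC
tests. Very recent work proves de Finetti theorems for unrestricted LOCC
\cite{locc1,locc2}, and \cite{locc1} also shows that unentangled proofs with
PPT verification give only $\mathsf{QMA}$. Lemma~\ref{entropy} belongs to this
circle of ideas. However, the states in our application are separable to begin
with. We need closeness to a particular state, produced by a measurement that
never touches the key.

Hasegawa et al.\ \cite{hklnw} replace quantum messages by classical ones for
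one-way and certain two-way LOCC referees. There the sender knows a description
of the message, so nothing has to be learned from copies. Finally,
Theorem~\ref{lower} is a local estimation argument of a standard kind; see
Chen, Gong, and Zhou \cite{cgz} for high-precision bounds for lists of
observables.

\section{Motivation}

Say that a test \emph{uses $q$ qubits} if the holders of the key and the sample
can perform it with unlimited classical communication, at most $q$ qubits of
quantum communication, and no prior entanglement. We'll see in
Lemma~\ref{facts} that such a test has $\nu\leq4^{q}/4$. This gives the
following form of our result.

\begin{corollary}\label{mimic}
Let $V_{1},\ldots,V_{L}$ be tests with an $m$-qubit key, $m\geq1$, each using
$q$ qubits. By measuring
\[
O\left(4^{q}\varepsilon^{-2}(m+\log L)\left(m+\log\frac{L}{\delta}\right)\right)
\]
copies of $\rho$, we can find a classical description of a state
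$\widehat{\rho}$ such that, with probability at least $1-\delta$,
\[
\bigl|\Tr(V_{i}(\varphi\otimes\widehat{\rho}))
-\Tr(V_{i}(\varphi\otimes\rho))\bigr|\leq\varepsilon
\]
for every $i$ and every state $\varphi$. For PPT tests the same holds without
the factor $4^{q}$.
\end{corollary}

\begin{proof}
The test $\sum_{i}\ket{i}\bra{i}\otimes V_{i}$ has a key of dimension $L2^{m}$.
It uses $q$ qubits, since the key holder can measure $i$ and announce it, and
it is PPT if all the $V_{i}$ are. Apply Theorem~\ref{main} with error
$\varepsilon/2$ to get $Y$, and choose $\widehat{\rho}$ to minimize
$\|X(\widehat{\rho})-Y\|$.
\end{proof}

\textbf{Quantum money.} The tradeoff theorem of \cite{aar} breaks private-key
money schemes whose bank stores a short classical secret. Could a bank escape
by storing a short quantum secret? Suppose that a randomized setup chooses
states $\varphi$ and $\rho$, the bank keeps $\varphi$, and each bill is a copy
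of $\rho$. In particular, the key isn't entangled with the bills. Taking $L=1$
above, we get:

\begin{theorem}[Tradeoff Theorem for Quantum Keys]\label{money}
Suppose such a scheme has an $m$-qubit key, and a publicly known verification
test that uses $q$ qubits. Then a computationally unbounded counterfeiter with
$O(4^{q}m^{2}/\varepsilon^{2})$ bills can find, with probability at least
$1-2^{-m}$, a classical description of a state whose acceptance probability is
within $\varepsilon$ of a genuine bill's. The counterfeiter never contacts the
bank.
\end{theorem}

The description can be used to print any number of bills. Since the guarantee
covers all keys, it applies to each new bill even if earlier verifications have
disturbed the key. The case $q=0$ is that of classical verification, as studied
by Gavinsky \cite{gav}.

An exponential dependence on $q$ is necessary. Let the key and the bill be the
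same Haar-random $q$-qubit state, and verify by a swap test. Genuine bills
always pass. By (\ref{estimation}) below, a state prepared from a classical
record of $k$ bills passes with average probability at most
$\frac12+\frac{k+1}{2(k+2^{q})}$. (We don't claim that this scheme resists
other attacks.)\bigskip

\textbf{Quantum copy-protected software.} Now regard $\rho$ as a program that
accepts or rejects an $m$-qubit input $\varphi$. Suppose that the program and
input registers exchange only $O(\log m)$ qubits, along with any number of
classical messages. By Corollary~\ref{mimic}, an unbounded pirate with
$(m/\varepsilon)^{O(1)}$ copies can write down a program that agrees with
$\rho$ to within $\varepsilon$ on every quantum input, no matter how large
$\rho$ is.\bigskip

\textbf{Distributed estimation.} Suppose separated laboratories want to
estimate a joint property of their states, as in the inner product problem of
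Anshu, Landau, and Liu \cite{all}. An LOCC protocol can interleave their
measurements over arbitrarily many rounds. How many copies does that save?

\begin{corollary}\label{labs}
Let $s\geq2$ laboratories hold copies of unknown states
$\rho_{1},\ldots,\rho_{s}$, on $n$ qubits in total. Let $V$ be an LOCC test, or
any test that is PPT between each laboratory and the rest. Then
$\Tr(V(\rho_{1}\otimes\cdots\otimes\rho_{s}))$ can be estimated to within
$\varepsilon$, with probability at least $2/3$, by having each laboratory
collectively measure $O(s^{2}n^{2}/\varepsilon^{2})$ copies of its own state
and send the outcome to a referee. No other communication is needed.
\end{corollary}

\begin{proof}
We may assume that each laboratory has a qubit, so $s\leq n$. Laboratory $i$
treats all the other registers as the key, and applies Corollary~\ref{mimic}
with error $\varepsilon/s$ and failure probability $1/(3s)$. The referee
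outputs $\Tr(V(\widehat{\rho}_{1}\otimes\cdots\otimes\widehat{\rho}_{s}))$.
Replacing $\rho_{i}$ by $\widehat{\rho}_{i}$ changes the value by at most
$\varepsilon/s$, whatever the other registers contain.
\end{proof}

If the original protocol uses $\ell$ copies of each state, apply the corollary
to the states $\rho_{i}^{\otimes\ell}$. This gives a non-interactive protocol
with $O(s^{2}\ell^{3}n^{2}/\varepsilon^{2})$ copies.\bigskip

\textbf{Which shadows can be learned?} Theorem~\ref{main} also yields a
criterion that doesn't require small $\varepsilon$. Up to polynomial factors, a
shadow can be learned exactly when a PPT test on a few copies can imitate it.

\begin{corollary}\label{criterion}
Say that a test $V'$ between $A$ and $B^{\otimes n}$
\emph{$\varepsilon$-imitates} $V$ if
$|\Tr(V'(\varphi\otimes\rho^{\otimes n}))-\Tr(V(\varphi\otimes\rho))|
\leq\varepsilon$ for all $\varphi,\rho$.
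\begin{enumerate}
\item[(i)] If a PPT test on $n$ copies $\varepsilon$-imitates $V$, then
$O(n\varepsilon^{-2}\log M\log(M/\delta))$ copies suffice for
Problem~\ref{prob} with error $2\varepsilon$.
\item[(ii)] If $k$ copies suffice for Problem~\ref{prob} with error and failure
probability $\varepsilon$, then a one-way LOCC test on $k$ copies
$3\varepsilon$-imitates $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{main} to $V'$. For (ii), the sample holder learns
$Y$ and sends a description of a state $\widehat{\rho}$ minimizing
$\|X(\widehat{\rho})-Y\|$. The key holder measures
$\{X(\widehat{\rho}),I-X(\widehat{\rho})\}$. Except with probability
$\varepsilon$, we have $\|X(\widehat{\rho})-X(\rho)\|\leq2\varepsilon$.
\end{proof}

\section{Preliminaries}

All registers are finite-dimensional, and an operator on some of them is
extended by the identity to the others. Entropies use natural logarithms. The
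conditional mutual information is
$\MI(A;B|E)=S(AE)+S(EB)-S(E)-S(AEB)$. We write
$\Var_{\rho}(F)=\Tr(F^{2}\rho)-\Tr(F\rho)^{2}$.

We'll use three known results. The first is the minimax theorem \cite{sion}:
for a continuous function on a product of two compact convex sets, affine in
each argument, $\min\max=\max\min$. The second is the matrix Hoeffding
inequality \cite[Theorem 1.3]{tropp}: if $Z_{1},\ldots,Z_{\ell}$ are
independent, mean-zero, $M\times M$ Hermitian matrices of norm at most $b$,
then
\begin{equation}\label{hoeffding}
\Pr\left[\Bigl\|\frac1\ell\sum_{i}Z_{i}\Bigr\|\geq a\right]
\leq2M\exp\left(-\frac{\ell a^{2}}{8b^{2}}\right).
\end{equation}
The third is the optimal fidelity of pure state estimation \cite{bm}: if
$\ket{\widehat{\chi}}$ is obtained by measuring $k$ copies of a Haar-random
$\ket{\chi}\in\mathbb{C}^{d}$, then
\begin{equation}\label{estimation}
\Ex|\langle\widehat{\chi}|\chi\rangle|^{2}\leq\frac{k+1}{k+d}.
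\end{equation}

The definitions of $X$, $R$ and $\nu$ make sense for any Hermitian $V$ on $AB$.
Subtracting $Y\otimes I$ from $V$, for Hermitian $Y$, subtracts $Y$ from every
shadow and leaves $R$ and $\nu$ unchanged. Here are the other properties we
need.

\begin{lemma}\label{facts}
Let $V$ be Hermitian.
\begin{enumerate}
\item[(a)] The matrices $\Tr_{B}(V^{2}\rho)$ and $\Tr_{B}(V\rho V)$ are
positive semidefinite, with norm at most $2\nu+\|X(\rho)\|^{2}$.
\item[(b)] $\nu\leq\frac12(\|V\|^{2}+\|V^{\Gamma}\|^{2})$.
\item[(c)] A PPT test has $\nu\leq1/4$, and a test that uses $q$ qubits has
$\nu\leq4^{q}/4$.
\item[(d)] Let $\ket{e_{1}},\ldots,\ket{e_{M}}$ be an orthonormal basis of $A$,
and write $\bra{e_{a}}V\ket{e_{1}}=F_{2a-1}+iF_{2a}$, where the $F_{\alpha}$
are Hermitian operators on $B$. Then
$\bra{e_{1}}R(\rho)\ket{e_{1}}=\sum_{\alpha=1}^{2M}\Var_{\rho}(F_{\alpha})$.
\item[(e)] $\|X(\rho)-X(\rho')\|\leq2\sqrt{\nu}$ for all states $\rho,\rho'$.
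\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both terms of $R(\rho)$ are positive semidefinite; for the first, note that
$\Tr_{B}(V_{\rho}^{2}\rho)=\Tr_{B}(\rho^{1/2}V_{\rho}^{2}\rho^{1/2})$. Since
$\Tr_{B}(V_{\rho}\rho)=0$, expanding $V=V_{\rho}+X(\rho)$ gives
\begin{equation}\label{center}
\Tr_{B}(V^{2}\rho)=\Tr_{B}(V_{\rho}^{2}\rho)+X(\rho)^{2},\qquad
\Tr_{B}(V\rho V)=\Tr_{B}(V_{\rho}\rho V_{\rho})+X(\rho)^{2}.
\end{equation}
Each of these lies between $0$ and $2R(\rho)+X(\rho)^{2}$.

(b) Write $V=\sum_{\alpha}H_{\alpha}\otimes G_{\alpha}$. Then
\[
\Tr_{B}(V\rho V)=\sum_{\alpha,\beta}H_{\alpha}H_{\beta}
\Tr(G_{\alpha}\rho G_{\beta})
=\Tr_{B}\bigl((V^{\Gamma})^{2}\rho^{T}\bigr).
\]
So the two matrices in (\ref{center}) have norm at most $\|V\|^{2}$ and
$\|V^{\Gamma}\|^{2}$ respectively, and their average dominates $R(\rho)$.

(c) For a PPT test, apply (b) to $V-I/2$. If $V$ uses $q$ qubits, then by
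teleportation $V=\Tr_{A'B'}(V'\Phi)$, where $\Phi$ is $q$ EPR pairs on $A'B'$
and $V'$ is an LOCC test between $AA'$ and $BB'$. Hence
\[
(V-I/2)^{\Gamma}=\Tr_{A'B'}\bigl((V'-I/2)^{\Gamma}\,\Phi^{\Gamma}\bigr).
\]
Since $V'$ is PPT and $\Phi^{\Gamma}=\mathrm{SWAP}/2^{q}$ has trace norm
$2^{q}$, this has norm at most $2^{q}/2$. Again apply (b) to $V-I/2$.

(d) Let $N_{a}:=\bra{e_{a}}V_{\rho}\ket{e_{1}}$. Then
$\bra{e_{1}}R(\rho)\ket{e_{1}}=\frac12\sum_{a}
\Tr(\rho(N_{a}^{\dagger}N_{a}+N_{a}N_{a}^{\dagger}))$. Now use
$N_{a}=\overline{F}_{2a-1}+i\overline{F}_{2a}$, where
$\overline{F}:=F-\Tr(F\rho)$.

(e) Let $\ket{e_{1}}$ be any unit vector, and let $\tau:=(\rho+\rho')/2$. Then
$F_{1}=\bra{e_{1}}V\ket{e_{1}}$, so by (d) and the law of total variance,
\[
\nu\geq\Var_{\tau}(F_{1})\geq\tfrac14
\bigl(\bra{e_{1}}(X(\rho)-X(\rho'))\ket{e_{1}}\bigr)^{2}.
\]
\end{proof}

\section{Low-Bias Estimation Procedure}

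In this section we construct a measurement whose outcome is a matrix with
\emph{expectation} close to $X(\rho)$. We begin with an inequality about
tripartite states.

\begin{lemma}\label{entropy}
Let $\omega$ be a positive definite state on $AEB$, and put
\[
\sigma:=I_{A}\otimes\omega_{EB},\qquad
\Lambda:=\int_{0}^{\infty}(\omega_{E}+u)^{-1}\,\omega_{AE}\,
(\omega_{E}+u)^{-1}\,du.
\]
Let $V$ be Hermitian on $AB$, and let $\kappa\geq0$. Suppose every operator $T$
on $AE$ satisfies
\begin{equation}\label{hyp}
\Tr(T^{\dagger}V\sigma VT)\leq\kappa^{2}\Tr(T^{\dagger}\sigma T),\qquad
\Tr(T^{\dagger}V^{2}T\omega)\leq\kappa^{2}\Tr(T^{\dagger}T\omega).
\end{equation}
Then
\[
\bigl|\Tr(V\omega)-\Tr(V\sigma\Lambda)\bigr|
\leq\kappa\sqrt{2\MI(A;B|E)_{\omega}}.
\]
\end{lemma}

\begin{proof}
For $t>0$, define an inner product on the operators on $AEB$ by
\[
\langle S,T\rangle_{t}:=\Tr(S^{\dagger}\sigma T)+t\Tr(S^{\dagger}T\omega).
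\]
By (\ref{hyp}), we have $\|VT\|_{t}\leq\kappa\|T\|_{t}$ whenever $T$ acts on
$AE$. On the subspace of such operators, the inner product is given by the same
formula with traces over $AE$, and with $\sigma,\omega$ replaced by
$\sigma_{0}:=I_{A}\otimes\omega_{E}$ and $\omega_{0}:=\omega_{AE}$.

\emph{Step 1: the conditional mutual information.} This step is the standard
resolvent proof of the monotonicity of relative entropy, with the remainder
kept \cite{petz,lr,cv}. Let $U_{t}$ on $AEB$ and $U_{t}^{0}$ on $AE$ solve
\[
\sigma U_{t}+tU_{t}\omega=\omega,\qquad
\sigma_{0}U_{t}^{0}+tU_{t}^{0}\omega_{0}=\omega_{0}.
\]
Then $\langle S,U_{t}\rangle_{t}=\Tr(S^{\dagger}\omega)$ for every $S$, and
$\langle S,U_{t}^{0}\rangle_{t}=\Tr(S^{\dagger}\omega)$ for every $S$ on $AE$.
So $U_{t}^{0}$ is the orthogonal projection of $U_{t}$ onto the operators on
$AE$.

Take spectral decompositions $\sigma_{0}=\sum_{i}s_{i}P_{i}$ and
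$\omega_{0}=\sum_{j}w_{j}Q_{j}$. The operators $P_{i}Q_{j}$ are mutually
orthogonal, with $\|P_{i}Q_{j}\|_{t}^{2}=(s_{i}+tw_{j})\Tr(P_{i}Q_{j})$, and
\[
U_{t}^{0}=\sum_{i,j}\frac{w_{j}}{s_{i}+tw_{j}}P_{i}Q_{j}.
\]
Since $\int_{0}^{\infty}\bigl(\frac{w^{2}}{s+tw}-\frac{w}{1+t}\bigr)dt
=w\ln\frac{w}{s}$, we get
\[
\int_{0}^{\infty}\left(\|U_{t}^{0}\|_{t}^{2}-\frac{1}{1+t}\right)dt
=\Tr\bigl(\omega_{0}(\ln\omega_{0}-\ln\sigma_{0})\bigr)=S(E)-S(AE).
\]
The same calculation for $U_{t}$ gives $S(EB)-S(AEB)$. Subtracting, and using
Pythagoras,
\begin{equation}\label{cmi}
\int_{0}^{\infty}\|U_{t}-U_{t}^{0}\|_{t}^{2}\,dt=\MI(A;B|E).
\end{equation}

\emph{Step 2: the vectors to pair with.} Define an operator on $AE$ by
\[
T_{t}:=\sum_{i,j}\frac{s_{i}w_{j}}{(s_{i}+tw_{j})^{2}}P_{i}Q_{j}.
\]
It satisfies
\begin{equation}\label{half}
\int_{0}^{\infty}\|T_{t}\|_{t}^{2}\,dt
=\sum_{i,j}\Tr(P_{i}Q_{j})\int_{0}^{\infty}
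\frac{s_{i}^{2}w_{j}^{2}\,dt}{(s_{i}+tw_{j})^{3}}
=\sum_{i,j}\frac{w_{j}}{2}\Tr(P_{i}Q_{j})=\frac12.
\end{equation}
By the defining property of $U_{t}$,
\[
\langle VT_{t},U_{t}-U_{t}^{0}\rangle_{t}
=\Tr\bigl(T_{t}^{\dagger}V(I-tU_{t}^{0})\,\omega\bigr)
-\Tr\bigl(V\sigma\,U_{t}^{0}T_{t}^{\dagger}\bigr).
\]
Therefore
\begin{equation}\label{pair}
\int_{0}^{\infty}\langle VT_{t},U_{t}-U_{t}^{0}\rangle_{t}\,dt
=\Tr(J_{1}\omega)-\Tr(V\sigma J_{2}),
\end{equation}
where $J_{1}:=\int_{0}^{\infty}T_{t}^{\dagger}V(I-tU_{t}^{0})\,dt$ and
$J_{2}:=\int_{0}^{\infty}U_{t}^{0}T_{t}^{\dagger}\,dt$.

\emph{Step 3: $J_{1}+J_{1}^{\dagger}=V$.} We have
$I-tU_{t}^{0}=\sum_{i,j}\frac{s_{i}}{s_{i}+tw_{j}}P_{i}Q_{j}$. The projectors
$P_{i}$ act only on $E$, so they commute with $V$. Thus
\[
J_{1}=\sum_{i,j,j'}\left(\int_{0}^{\infty}
\frac{s_{i}^{2}w_{j}\,dt}{(s_{i}+tw_{j})^{2}(s_{i}+tw_{j'})}\right)
Q_{j}P_{i}VQ_{j'}.
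\]
Substituting $t=s_{i}u$ shows that the integral doesn't depend on $i$. Summing
over $i$ leaves
\[
J_{1}=\sum_{j,j'}a(w_{j},w_{j'})\,Q_{j}VQ_{j'},\qquad
a(w,w'):=\int_{0}^{\infty}\frac{w\,du}{(1+uw)^{2}(1+uw')}.
\]
The claim follows, because
\[
a(w,w')+a(w',w)=-\int_{0}^{\infty}\frac{d}{du}\,
\frac{1}{(1+uw)(1+uw')}\,du=1.
\]

\emph{Step 4: $J_{2}+J_{2}^{\dagger}=\Lambda$.} This time
\[
J_{2}=\sum_{i,i',j}\left(\int_{0}^{\infty}
\frac{s_{i'}w_{j}^{2}\,dt}{(s_{i}+tw_{j})(s_{i'}+tw_{j})^{2}}\right)
P_{i}Q_{j}P_{i'}.
\]
Substituting $u=tw_{j}$ and summing over $j$ leaves
\[
J_{2}=\sum_{i,i'}b(s_{i},s_{i'})\,P_{i}\omega_{0}P_{i'},\qquad
b(s,s'):=\int_{0}^{\infty}\frac{s'\,du}{(s+u)(s'+u)^{2}}.
\]
Let $g(u):=\frac{1}{(s+u)(s'+u)}$. Then
$g(u)\bigl(\frac{s}{s+u}+\frac{s'}{s'+u}\bigr)=g(u)+\frac{d}{du}(ug(u))$, and
$ug(u)$ vanishes at $0$ and at $\infty$. So
$b(s,s')+b(s',s)=\int_{0}^{\infty}g(u)\,du$, which proves the claim.

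\emph{Step 5: conclusion.} For any $J$ on $AE$, we have
$\Tr(J\sigma V)=\Tr(V\sigma J)$. Indeed, by linearity we can take $V=HG$, with
$H$ on $A$ and $G$ on $B$. As $G$ commutes with $J$ and $H$ commutes with
$\sigma$,
\[
\Tr(J\sigma HG)=\Tr(JG\sigma H)=\Tr(JGH\sigma)=\Tr(V\sigma J).
\]
Hence the complex conjugate of $\Tr(V\sigma J_{2})$ is
$\Tr(V\sigma J_{2}^{\dagger})$. By Steps 3 and 4, the real part of (\ref{pair})
is therefore
\[
\tfrac12\bigl(\Tr(V\omega)-\Tr(V\sigma\Lambda)\bigr).
\]
On the other hand, by Cauchy--Schwarz, (\ref{cmi}) and (\ref{half}), the
absolute value of (\ref{pair}) is at most $\kappa\sqrt{\MI(A;B|E)/2}$.
\end{proof}

When $\omega$ comes from an ensemble of product states, $\Tr(V\sigma\Lambda)$
is what we get by measuring $E$ and preparing a substitute for $B$. This gives
low bias on average.

\begin{lemma}\label{average}
Let $V$ be Hermitian on $AB$. Let $x$ be drawn from a distribution $\pi$ on a
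finite set, and let $\varphi_{x}$ and $\rho_{x}$ be positive definite states on
$A$ and $B$. Suppose $\Tr_{B}(V^{2}\rho_{x})$ and $\Tr_{B}(V\rho_{x}V)$ have
norm at most $\kappa^{2}$ for all $x$. Then for every $n\geq1$ there is a
measurement whose outcome $y$, on input $\rho_{x}^{\otimes n}$, satisfies
\[
\Ex_{x,y}\Tr\bigl(\varphi_{x}(X(\rho_{x})-X(\rho_{y}))\bigr)
\leq\kappa\sqrt{\frac{2\ln\dim A}{n}}.
\]
\end{lemma}

\begin{proof}
Consider the state $\sum_{x}\pi_{x}\varphi_{x}\otimes\rho_{x}^{\otimes n}$. By
the chain rule and data processing,
\[
\sum_{j=0}^{n-1}\MI(A;B_{j+1}|B_{1}\cdots B_{j})=\MI(A;B_{1}\cdots B_{n})
\leq\MI(A;x)\leq\ln\dim A.
\]
Fix a $j$ whose term is at most $(\ln\dim A)/n$. Let $E:=B_{1}\cdots B_{j}$ and
$B:=B_{j+1}$, and let
\[
\tau_{x}:=\rho_{x}^{\otimes j},\qquad
\omega:=\sum_{x}\pi_{x}\,\varphi_{x}\otimes\tau_{x}\otimes\rho_{x}.
\]
To check (\ref{hyp}), let $T$ act on $AE$, and trace out $B$:
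\begin{align*}
\Tr(T^{\dagger}V\sigma VT)&=\sum_{x}\pi_{x}
\Tr\bigl(T^{\dagger}(\Tr_{B}(V\rho_{x}V)\otimes\tau_{x})T\bigr)
\leq\kappa^{2}\Tr(T^{\dagger}\sigma T),\\
\Tr(T^{\dagger}V^{2}T\omega)&=\sum_{x}\pi_{x}
\Tr\bigl(T^{\dagger}\Tr_{B}(V^{2}\rho_{x})\,T\,(\varphi_{x}\otimes\tau_{x})\bigr)
\leq\kappa^{2}\Tr(T^{\dagger}T\omega).
\end{align*}
Now measure $E$ with the integral version of the pretty good measurement
\cite{bt,jhl,gpstw},
\[
G_{y}:=\int_{0}^{\infty}(\omega_{E}+u)^{-1}\,\pi_{y}\tau_{y}\,
(\omega_{E}+u)^{-1}\,du.
\]
These operators are positive semidefinite, and they sum to
$\int_{0}^{\infty}\omega_{E}(\omega_{E}+u)^{-2}du=I$. We have
$\Tr(V\omega)=\Ex_{x}\Tr(\varphi_{x}X(\rho_{x}))$, while
\[
\Tr(V\sigma\Lambda)=\sum_{y}\pi_{y}\Tr\bigl((X(\rho_{y})\otimes\tau_{y})\Lambda\bigr)
=\sum_{x,y}\pi_{x}\Tr(G_{y}\tau_{x})\Tr(\varphi_{x}X(\rho_{y})).
\]
So the result follows from Lemma~\ref{entropy}.
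\end{proof}

Next we remove the prior. It will matter that, if the shadow is promised to be
small, then so is every possible estimate.

\begin{lemma}[Low-Bias Estimation]\label{bias}
Let $V$ be Hermitian on $AB$, let $r>0$, and let $n\geq1$. There is a
measurement on $n$ copies, with finitely many outcomes, that outputs a
Hermitian matrix $Z$ with $\|Z\|\leq r$, such that
\[
\|\Ex Z-X(\rho)\|\leq2\sqrt{\frac{(2\nu+r^{2})\ln(2M)}{n}}
\]
for every state $\rho$ with $\|X(\rho)\|<r$.
\end{lemma}

\begin{proof}
Let $\beta:=\sqrt{2(2\nu+r^{2})\ln(2M)/n}$, which is strictly less than the
claimed bound. Represent a finite measurement $\{G_{y}\}$, with Hermitian
outputs $Z_{y}$ of norm at most $r$, by the operator
$W=\sum_{y}Z_{y}\otimes G_{y}$. Its bias on $\rho$ is
\[
\Delta(W,\rho):=X(\rho)-\Tr_{B_{1}\cdots B_{n}}(W\rho^{\otimes n}).
\]
These operators $W$ form a bounded convex set. Let $\mathcal{W}$ be its
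closure, which is compact.

Call $(\rho,\varphi)$ a \emph{challenge} if $\rho$ is a positive definite state
with $\|X(\rho)\|<r$, and $\varphi$ is a positive definite state on
$A\oplus A$. Define the loss of $W$ on this challenge to be
\[
\Tr\bigl(\varphi\,(\Delta(W,\rho)\oplus-\Delta(W,\rho))\bigr).
\]
This is affine in $W$, and its supremum over $\varphi$ is
$\|\Delta(W,\rho)\|$.

Fix finitely many challenges $(\rho_{x},\varphi_{x})$ and a distribution on
them. Apply Lemma~\ref{average} to $V\oplus-V$, whose key has dimension $2M$.
By Lemma~\ref{facts}(a), we can take $\kappa^{2}=2\nu+r^{2}$. Outputting
$Z_{y}:=X(\rho_{y})$ gives a $W\in\mathcal{W}$ with average loss at most
$\beta$. By the minimax theorem, some $W\in\mathcal{W}$ has loss at most
$\beta$ on each of these challenges. By compactness, a single
$W\in\mathcal{W}$ has loss at most $\beta$ on all challenges.

Positive definite states are dense among the states with $\|X(\rho)\|<r$, so
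$\|\Delta(W,\rho)\|\leq\beta$ for all of the latter. Finally, replace $W$ by a
sufficiently close operator that represents a finite measurement. The bias
changes by an arbitrarily small amount, uniformly in $\rho$.
\end{proof}

\section{Main Result}

We can now show that $O(\nu\varepsilon^{-2}\log M\log(M/\delta))$ copies
suffice to learn $X(\rho)$. The bounds on $\nu$ in Theorem~\ref{main} were
already proved in Lemma~\ref{facts}.\medskip

\begin{proof}[Proof of Theorem~\ref{main}]
We keep a hypothesis $Y_{j}$ for the shadow, and halve its error in each round.
Start with $Y_{0}:=X(I/D)$. If $\varepsilon\geq3\sqrt{\nu}$, then by
Lemma~\ref{facts}(e) we can output $Y_{0}$ without measuring anything.
Otherwise, let $r_{j}:=3\sqrt{\nu}\,2^{-j}$, and let $J\geq1$ be the least
integer with $r_{J}\leq\varepsilon$. Our invariant will be
\begin{equation}\label{inv}
\|X(\rho)-Y_{j}\|<r_{j},
\end{equation}
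which holds for $j=0$. Set
\[
n_{j}:=\left\lceil\frac{704\,\nu\ln(2M)}{r_{j}^{2}}\right\rceil,\qquad
\ell_{j}:=\left\lceil512\ln\frac{2M\cdot2^{J-j}}{\delta}\right\rceil.
\]
In round $j=0,\ldots,J-1$, we do the following.
\begin{itemize}
\item Take the measurement of Lemma~\ref{bias} for the operator
$V-Y_{j}\otimes I$, with $r=r_{j}$ and $n=n_{j}$.
\item Apply it to $\ell_{j}$ fresh batches of copies, obtaining
$Z_{1},\ldots,Z_{\ell_{j}}$.
\item Let $Y_{j+1}:=Y_{j}+\frac{1}{\ell_{j}}\sum_{i}Z_{i}$.
\end{itemize}
At the end we output $Y_{J}$.

Condition on the earlier rounds, and suppose (\ref{inv}) holds for $j$. The
operator $V-Y_{j}\otimes I$ has shadow $X(\rho)-Y_{j}$ and variance $\nu$, so
the promise of Lemma~\ref{bias} is satisfied. As $2\nu+r_{j}^{2}\leq11\nu$,
\[
\bigl\|\Ex Z_{i}-(X(\rho)-Y_{j})\bigr\|
\leq2\sqrt{\frac{11\nu\ln(2M)}{n_{j}}}\leq\frac{r_{j}}{4}.
\]
The matrices $Z_{i}-\Ex Z_{i}$ are independent and have norm at most $2r_{j}$.
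By (\ref{hoeffding}), their average has norm less than $r_{j}/4$, except with
probability at most $2Me^{-\ell_{j}/512}\leq\delta2^{j-J}$. In that case
(\ref{inv}) holds for $j+1$. The failure probabilities sum to less than
$\delta$, so $\|X(\rho)-Y_{J}\|<\varepsilon$ with probability at least
$1-\delta$.

It remains to count copies. Since $\nu/r_{j}^{2}\geq1/9$, the ceilings cost
only a constant factor. Writing $i=J-j$, we have $r_{j}>2^{i-1}\varepsilon$ by
the minimality of $J$. Hence
\[
\sum_{j=0}^{J-1}n_{j}\ell_{j}
=O\left(\frac{\nu\log M}{\varepsilon^{2}}\sum_{i\geq1}4^{-i}
\left(i+\log\frac{M}{\delta}\right)\right)
=O\left(\frac{\nu}{\varepsilon^{2}}\cdot\log M\cdot\log\frac{M}{\delta}\right).
\]
\end{proof}

\section{Lower Bound}

We first give two tests that are hard at constant accuracy, and then show that
every test with large variance is hard at high accuracy.

\subsection{Two Special Cases}

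\begin{proposition}\label{examples}
Let $\varepsilon=1/8$ and $\delta=1/3$.
\begin{enumerate}
\item[(i)] For the swap test, Problem~\ref{prob} requires $k\geq(M-3)/2$.
\item[(ii)] For every $d\geq1$, there is a test with $M=D=d+1$ and
$\|V^{\Gamma}\|\leq\sqrt{d}$ for which it requires $k\geq d-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\rho=\ket{\chi}\bra{\chi}$ be Haar-random, and let
$\ket{\widehat{\chi}}$ be a top eigenvector of the output $Y$. If
$\|Y-(I+\rho)/2\|\leq1/8$, then $|\langle\widehat{\chi}|\chi\rangle|^{2}\geq1/2$.
So (\ref{estimation}) gives $\frac{k+1}{k+M}\geq\frac13$.

(ii) Let
\[
V:=\frac{I}{2}+\frac12\sum_{j=1}^{d}\bigl(\ket{0}\bra{j}\otimes\ket{j}\bra{0}
+\ket{j}\bra{0}\otimes\ket{0}\bra{j}\bigr).
\]
The sum exchanges $\ket{j0}$ with $\ket{0j}$ and annihilates the other basis
vectors, so $V$ is a test. Its partial transpose has norm
$(1+\sqrt{d})/2\leq\sqrt{d}$.

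Let the sample be $\ket{\psi}=(\ket{0}+\ket{\chi})/\sqrt2$, with $\ket{\chi}$
Haar-random in the span of $\ket{1},\ldots,\ket{d}$. Its shadow maps $\ket{0}$
to $\frac12\ket{0}+\frac14\ket{\chi}$. So a successful output determines a
vector within distance $1/2$ of $\ket{\chi}$, and hence a guess with fidelity
at least $3/4$. The average fidelity is then at least $1/2$.

Fidelity doesn't depend on the phase of $\ket{\chi}$. Averaging over that phase
turns $\ket{\psi}^{\otimes k}$ into a mixture, over $j\leq k$, of isometric
images of $\ket{\chi}^{\otimes j}$, where neither the weights nor the
isometries depend on $\chi$. By (\ref{estimation}), it follows that
$\frac{k+1}{k+d}\geq\frac12$.
\end{proof}

\subsection{General Case}

An estimate of $X(\rho)$ in operator norm gives an estimate of each column in
Euclidean norm. By Lemma~\ref{facts}(d), some column has total variance $\nu$.
We'll exhibit a single prior under which every coordinate of that column that
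matters is hard to estimate.\medskip

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose $\rho$ and $\ket{e_{1}}$ with $\bra{e_{1}}R(\rho)\ket{e_{1}}=\nu$, and
let $F_{1},\ldots,F_{2M}$ be as in Lemma~\ref{facts}(d). They have norm at most
$1$, and their variances $v_{\alpha}:=\Var_{\rho}(F_{\alpha})$ sum to $\nu$. In
particular $\nu\leq2M$. Call $\alpha$ \emph{heavy} if
$v_{\alpha}\geq\nu/(200M)$. The heavy indices carry total variance at least
$0.99\nu$.

Let $\psi$ be a purification of $\rho$, and put
$f_{\alpha}:=(F_{\alpha}-\Tr(F_{\alpha}\rho))\psi$. Then
$f_{\alpha}\perp\psi$ and $\|f_{\alpha}\|^{2}=v_{\alpha}$. Let $\mathcal{H}$ be
the real span of the $f_{\alpha}$, with inner product
$\operatorname{Re}\langle\cdot,\cdot\rangle$. For $u\in\mathcal{H}$, define
\[
\psi_{u}:=\frac{\psi+u}{\sqrt{1+\|u\|^{2}}},\qquad
\theta_{\alpha}(u):=\langle\psi_{u},F_{\alpha}\psi_{u}\rangle.
\]
Expanding the definition gives
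\begin{equation}\label{taylor}
\bigl|\theta_{\alpha}(u)-\theta_{\alpha}(0)
-2\operatorname{Re}\langle f_{\alpha},u\rangle\bigr|
=\bigl|\langle u,(F_{\alpha}-\theta_{\alpha}(u))u\rangle\bigr|
\leq2\|u\|^{2}.
\end{equation}
The vector $\psi+u'$ has length at least $1$ and lies within $\|u-u'\|$ of the
line through $\psi+u$. Thus
$1-|\langle\psi_{u},\psi_{u'}\rangle|^{2}\leq\|u-u'\|^{2}$, and the trace
distance between $\psi_{u}^{\otimes k}$ and $\psi_{u'}^{\otimes k}$ is at most
$\sqrt{k}\,\|u-u'\|$.

Suppose a procedure solves the problem with $k$ copies. For now assume
$k\geq k_{0}:=\lceil CM^{3}/\nu\rceil$, where $C:=200\cdot8060^{2}$. Draw a
standard Gaussian vector $g\in\mathcal{H}$, and run the procedure on the
reduced state of $\psi_{g/\sqrt{k}}$. The real and imaginary parts of
$\bra{e_{a}}Y\ket{e_{1}}$ give estimates $\widehat{\theta}_{\alpha}$, and with
probability at least $2/3$,
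\begin{equation}\label{success}
\sum_{\alpha}\bigl(\widehat{\theta}_{\alpha}
-\theta_{\alpha}(g/\sqrt{k})\bigr)^{2}\leq\varepsilon^{2}.
\end{equation}
Say that the procedure \emph{misses} $\alpha$ if its error in that coordinate
is at least $\frac{1}{20}\sqrt{v_{\alpha}/k}$. Let $p_{\alpha}(g)$ be the
probability of this, given $g$.

Fix a heavy $\alpha$, and let $g':=g+f_{\alpha}/(10\|f_{\alpha}\|)$. By
Markov's inequality, with probability at least $0.99$ we have
$\|g\|^{2}\leq200M$, and hence $\|g'\|^{2}\leq203M$. In that case
(\ref{taylor}) gives
\[
\theta_{\alpha}(g'/\sqrt{k})-\theta_{\alpha}(g/\sqrt{k})
\geq\frac15\sqrt{\frac{v_{\alpha}}{k}}-\frac{806M}{k}
\geq\frac{1}{10}\sqrt{\frac{v_{\alpha}}{k}},
\]
where we used $kv_{\alpha}\geq(8060M)^{2}$. So every output misses $\alpha$ for
at least one of $g$ and $g'$. The two inputs have trace distance at most
$1/10$, whence $p_{\alpha}(g)+p_{\alpha}(g')\geq0.9$. Moreover, the
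distributions of $g$ and $g'$ have variation distance at most
$1/(10\sqrt{2\pi})<0.04$. Therefore
\[
\Ex p_{\alpha}(g)\geq\frac{0.9\cdot0.99-0.04}{2}>0.425.
\]

Let $N$ be the sum of $v_{\alpha}$ over the missed indices. We've shown that
$\Ex N\geq0.425\cdot0.99\,\nu>0.42\nu$. But $N\leq\nu$ always, and
$N\leq400k\varepsilon^{2}$ whenever (\ref{success}) holds. So
$0.42\nu\leq\nu/3+400k\varepsilon^{2}$, which gives
$k\geq\nu/(5000\varepsilon^{2})$.

A procedure can always ignore extra copies, so without the assumption on $k$ we
still have $\max\{k,k_{0}\}\geq\nu/(5000\varepsilon^{2})$. Finally,
$k_{0}\leq2CM^{3}/\nu$, which is less than $\nu/(5000\varepsilon^{2})$ when
$\varepsilon\leq c\nu/M^{3/2}$ and $c$ is a small enough constant.
\end{proof}

\section{Open Problems}

\textbf{(1) Tight Bounds.} Do $O(\nu\varepsilon^{-2}\log M)$ copies always
suffice? For tests that use $q$ qubits, is the right dependence $2^{q}$,
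$4^{q}$, or something in between?\bigskip

\textbf{(2) Constant Accuracy.} A test can have large variance even though its
shadows are uniformly close to those of an operator with small variance. Such a
test is easy at constant accuracy. Is every easy test of this kind?
Corollary~\ref{criterion} gives a positive answer only when the approximating
operator may act on several copies.\bigskip

\textbf{(3) Computational Efficiency.} For classical keys and observables given
by circuits, Li \cite{li} achieves $\operatorname{polylog}M$ copies in time
polynomial in $M$, $\log D$ and the circuit size. Is the same possible for a
PPT test with a quantum key?\bigskip

\textbf{(4) Keys Entangled with the Samples.} Theorem~\ref{money} assumes that
the bank's key isn't entangled with the bills. Lemma~\ref{entropy} makes no
such assumption, but our interpretation of $\Tr(V\sigma\Lambda)$ as a
measurement uses an ensemble of product states. What is the tradeoff between
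key length and security for a bank that stays entangled with its money?

\end{document}
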